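# On the Critical Temperature of Adaptive Conformal Prediction with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often calibrated by *Temperature Scaling* (TS) before *Conformal Prediction* (CP) is applied. Dabah and Tirer observed that the average size of Adaptive Prediction Sets (APS) first rises and then falls with the temperature. This singles out two temperatures: $T^*$, which calibrates the classifier, and $T_c$, which makes the sets largest. We ask how they are related. For logits that are independent given the label, in a limit with $C\to\infty$ classes and nontrivial accuracy, we prove that they merge: APS has a phase transition exactly at calibration. We determine the growth exponent of the set size at every temperature. For Gaussian and naive Bayes models we also determine the shape of the peak, with sharp constants. It lies at distance $\Theta((\log C)^{-1/4})$ above $T^*$ and has height $\exp\Theta((\log C)^{3/4})$, although sets of size $\exp O((\log C)^{1/2})$ suffice. At the peak, almost every miss of randomized APS is an empty set returned on one of the easiest inputs. Finally, with easy and hard Gaussian classes, a temperature between $T^*$ and $T_c$ gives exact coverage in every class.

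## 1. Introduction

A classifier can report its uncertainty through probabilities or through a set of plausible labels. TS (Guo et al., 2017) is the usual way to repair the probabilities, and CP (Vovk et al., 2005) turns them into sets with guaranteed marginal coverage. There is a good reason to combine the two: given the true posterior, randomized APS has exact conditional coverage (Romano et al., 2020).

Dabah and Tirer (2025) examined this combination over a wide range of temperatures. In all their experiments, the average APS size climbs to a peak at some $T_c$ and then declines, while the class-conditional coverage gap falls and then rises. They also found that $T_c$ is smaller for datasets with more classes.

The definition of the calibration temperature $T^*$ does not involve prediction sets, so it is not obvious that $T^*$ says anything about $T_c$. This leads to our question:

*How close is the calibration temperature to the worst temperature for APS, and how bad is the worst one?*

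We answer it for calibrated classifiers with many classes and conditionally independent logits. Our contributions are the following.

- We compute the growth exponent of the average APS size at every fixed temperature. It is singular exactly at $T^*$, and $T_c/T^*\to1$ (Theorem 3.1).
- We find the limiting shape of the peak, uniformly over all temperatures, and hence its location and height (Theorem 3.2).
- We identify the inputs that APS misses. We show that the peak comes from the score of the top label and disappears if a label's own probability is left out of its score (Theorem 4.1 and Proposition 4.2).
- In a model with easy and hard classes, we prove that the class-conditional coverage gap vanishes between $T^*$ and $T_c$, long before the sets reach their peak (Theorem 4.3).

## 2. Background and Related Work

Let $Y\in[C]$ be the label and $\mathbf z\in\mathbb R^C$ the logits. We write $x_+=\max\{x,0\}$, and $\Phi$ for the standard normal distribution function.

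### 2.1 Calibration and Temperature Scaling

TS outputs $\pi_{T,j}=e^{z_j/T}/\sum_i e^{z_i/T}$. We consider the best case for TS, in which some $T^*$ gives $\pi_{T^*,j}=\mathbb P(Y=j\mid\mathbf z)$. We measure temperature in units of $T^*$, so **from now on $T^*=1$**.

### 2.2 Conformal Prediction

The APS score of label $j$ is

$$S_j=\sum_{i:\,z_i>z_j}\pi_{T,i}+U\pi_{T,j}.\tag{1}$$

We call APS *randomized* if $U$ is an independent uniform variable on $[0,1]$, *inclusive* if $U=1$, and *exclusive* if $U=0$. All three versions are known (Romano et al., 2020; Podkopaev and Ramdas, 2021). The Least Ambiguous set-valued Classifier (LAC) of Sadinle et al. (2019) uses $S_j=1-\pi_{T,j}$.

Fix $\alpha\in(0,1)$ and define

$$q_T=\inf\{x:\mathbb P(S_Y\le x)\ge1-\alpha\},\qquad \mathcal C_T=\{j:S_j\le q_T\},\qquad \ell(T)=\log\big(1+\mathbb E|\mathcal C_T|\big).$$

A *peak temperature* $T_c$ is any temperature with $\ell(T_c)\ge\sup_{T>0}\ell(T)-1$. Dabah and Tirer use randomized APS in their experiments and the inclusive score in their theory. Their theoretical sets differ from ours by at most one label, which changes $\ell$ by at most $\log2$.

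**Earlier theory of TS and CP.** Dabah and Tirer (2025) prove that the APS threshold decreases with $T$, using an inequality that Mattei and Loureiro (2026) relate to majorization. To explain the peak, Dabah and Tirer derive a sufficient condition on the logit margin of a single sample. They assume that the same sample sets the threshold before and after TS, and use the temperature at which their condition is weakest as a proxy for $T_c$. They leave the theory of class-conditional coverage open. Xi et al. (2024) give an upper bound on the expected size that is monotone in $T$, and Boman (2026) observes the rise and fall again. These works do not determine the location or height of the actual peak.

**Ideas from other fields.** Our model is a random energy model (Derrida, 1981) with one planted state. Such models describe finite-temperature decoding of random codes, where it is known that, at capacity, the freezing temperature is the Bayes temperature (Mézard and Montanari, 2009; Merhav, 2009). The emergence of Zipf's law from widely spread log-probabilities is also known (Schwab et al., 2014). Correia et al. (2024) connect CP with list decoding, and our benchmark $\tau_0$ below is the analogue of the optimal list-size exponent of Tan and Moulin (2014). What is new here, to our knowledge, is the response of the conformal threshold to this transition, and the resulting laws for size and coverage.

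## 3. The Effect of TS on Set Size with Many Classes

All proofs are in Appendix A.

### 3.1 Setup

Let $\omega_j=\mathbb P(Y=j)>0$. Given $Y$, the logits are independent, with $z_Y\sim P_Y$ and $z_j\sim Q_j$ for $j\ne Y$. The laws $P_j,Q_j$ are atomless and mutually absolutely continuous. They may vary from class to class.

By Bayes' rule, calibration means that $e^{-z_j}\omega_j\frac{dP_j}{dQ_j}(z_j)$ is almost surely the same for all $j$. These are functions of different coordinates, so they equal a constant. After a common shift of the logits, calibration therefore reads

$$Q_j(dz)=\omega_je^{-z}P_j(dz).\tag{2}$$

Let $V=z_Y$ be the logit of the true label. Summing (2) gives

$$\sum_jQ_j(dz)=e^{-z}\,\mathbb P(V\in dz).\tag{3}$$

We study a sequence of such models with $C\to\infty$.

**Assumption A (in force throughout).** There is a scale $\sigma\to\infty$, with $\log\log C=o(\sigma)$, such that $u:=V/\sigma$ converges in law. The limiting distribution function $F$ is continuous and strictly increasing on $\mathbb R$, and

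$$v:=F^{-1}(1-\alpha)>0.$$

The top-1 accuracy tends to $1-F(0)$ (Lemma A.2). Thus $v>0$ only requires the accuracy to exceed $\alpha$.

**Assumption B (used for the shape of the peak).** For every $\gamma>0$, we have $\sigma^{-1}\log\mathbb E\,e^{-\gamma V/\sqrt\sigma}\to\gamma^2/2$.

Both assumptions hold in the following examples, which have uniform labels (Appendix A.5).

**Gaussian classes.** Let $\sigma=\sqrt{2\log C}$ and $X\mid Y=j\sim\mathcal N(b_j\mathbf e_j,I_C)$ with $b_j=\sigma+a_j$. The logits are $z_j=b_jX_j-b_j^2/2-\log C$. If all $a_j=a$, then $F=\Phi(\cdot-a)$ and the accuracy tends to $\Phi(a)$. If the $a_j$ take finitely many values in fixed proportions, $F$ is the corresponding mixture.

**Naive Bayes.** Each class has its own $d$ independent features, drawn from $P^+$ if it is the true class and from an equivalent law $P^-$ otherwise. Suppose that under $P^+$ the variable $\xi=\log(dP^+/dP^-)$ is atomless with finite variance. Let $\sigma^2=d\operatorname{Var}\xi$ and $\log C=d\,\mathbb E\xi-a\sigma+o(\sigma)$. Then $F=\Phi(\cdot-a)$ and $\sigma\asymp\sqrt{\log C}$.

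### 3.2 Calibration is a critical point

Define

$$\tau_0=\big(-F^{-1}(\alpha)\big)_+,\qquad \tau_1=-F^{-1}\big(\alpha F(0)\big)>\tau_0.$$

Proposition 4.2 shows that $\tau_0$ is the best exponent of any valid predictor. For $T\ne1$, let $\tau(T)$ be the unique positive solution of

$$F\big(|T-1|\,\tau\big)-F(-\tau)=1-\alpha.\tag{4}$$

**Theorem 3.1.** *For fixed $T$, the limit of $\ell(T)/\sigma$ is as follows.*

| | $T<1$ | $T=1$ | $T>1$ |
|---|---|---|---|
| Randomized APS | $\tau_0$ | $\tau_1$ | $\tau(T)$ |
| Inclusive APS | $\tau(T)$ | $\infty$ | $\tau(T)$ |

*For both versions, $\sup_T\ell(T)/\sigma\to\infty$ and $T_c\to1$.*

On $(1,\infty)$, the function $\tau(T)$ decreases from $\infty$ to $\tau_0$ and exceeds $v/(T-1)$. Randomized APS therefore reacts very differently to the two signs of a small calibration error. Any fixed amount of overconfidence gives the optimal exponent, while slight underconfidence gives a very large one.

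Informally, (3) says that about $e^t$ wrong labels have logit near $-t$. This is Zipf's law, and calibration forces its exponent to be one. The total weight of these labels is $e^{(1-1/T)t}$, which changes from decaying to growing at $T=1$. For $T>1$, one label with logit $(T-1)t$ weighs as much as all wrong labels above $-t$. APS thus gives similar scores to very easy and very hard inputs, which produces the two-sided equation (4).

### 3.3 The shape of the peak

Define

$$H_{\rm rand}(\gamma)=\begin{cases}\gamma_+,&\gamma\le\sqrt{2v},\\ \gamma-\sqrt{\gamma^2-2v},&\gamma\ge\sqrt{2v},\end{cases}\qquad H_{\rm inc}(\gamma)=\begin{cases}\gamma+\sqrt{2v-\gamma|\gamma|},&\gamma\le\sqrt{2v},\\ \gamma-\sqrt{\gamma^2-2v},&\gamma\ge\sqrt{2v}.\end{cases}$$

**Theorem 3.2.** *Let Assumption B hold. With $H=H_{\rm rand}$ for randomized APS and $H=H_{\rm inc}$ for inclusive APS,*

$$\sup_{T>0}\left|\frac{\ell(T)}{\sigma^{3/2}}-H\big((T-1)\sqrt\sigma\big)\right|\longrightarrow0.$$

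*In particular:*

- *randomized APS has $T_c-1\sim\sqrt{2v/\sigma}$ and $\ell(T_c)\sim\sqrt{2v}\,\sigma^{3/2}$;*
- *inclusive APS has $T_c-1\sim\sqrt{v/\sigma}$ and $\ell(T_c)\sim2\sqrt v\,\sigma^{3/2}$.*

For Gaussian classes of equal difficulty, $v=\Phi^{-1}(\text{accuracy})+\Phi^{-1}(1-\alpha)$, and randomized APS satisfies

$$\frac{T_c}{T^*}-1\sim\frac{\sqrt{2v}}{(2\log C)^{1/4}},\qquad \log\mathbb E|\mathcal C_{T_c}|\sim\sqrt{2v}\,(2\log C)^{3/4}.\tag{5}$$

The peak is present even when the accuracy exceeds $1-\alpha$, so that the top label alone would be a valid prediction set. Its height grows with the accuracy. Also, $H_{\rm inc}(0)=\max H_{\rm rand}$: on this scale, inclusive APS with perfect calibration is as large as randomized APS at its worst temperature.

The proxy $\tilde T_c$ of Dabah and Tirer solves $(T-1)\log(C-1)=\log(4T)$, so $\tilde T_c-1\sim\log4/\log C$. Equation (5) confirms their prediction that the peak moves down as $C$ grows. In this model, however, it moves much more slowly than the proxy does.

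**Finite CP sets.** With $n\to\infty$ samples, the split conformal threshold lies between the population thresholds for $\alpha\pm\eta$ with probability tending to one, for every small $\eta>0$. Sets grow with the threshold, and our limits are continuous in $\alpha$. Hence, along deterministic sequences of temperatures, the size limits above also hold in probability for split CP.

## 4. The Effect of TS on Coverage

### 4.1 Which inputs are missed

**Theorem 4.1.** *For randomized APS, the event $\{Y\notin\mathcal C_T\}$ agrees, up to probability $o(1)$, with:*

1. *$\{u<-\tau_1\}\cup\{u>0,\ U>1-\alpha\}$, if $T=1$;*
2. *$\{u<-\tau(T)\}\cup\{u>(T-1)\tau(T)\}$, if $T>1$ is fixed;*
3. *both $\{u>v\}$ and $\{\mathcal C_T=\emptyset\}$, if $T=T_c$ and Assumption B holds.*

At the peak, APS spends its entire error budget on empty sets for the inputs with the largest true logits, which it classifies correctly. It must then cover almost all the hard inputs. This suggests that the peak should disappear if the top label receives score zero, and it does.

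**Proposition 4.2.**

1. *Every possibly randomized predictor $\mathcal C(\mathbf z)$ with coverage at least $1-\alpha$ has $\log(1+\mathbb E|\mathcal C|)\ge(\tau_0-o(1))\sigma$.*
2. *LAC has $\ell(T)/\sigma\to\tau_0$ for every fixed $T$.*
3. *Exclusive APS has $\ell(T)/\sigma\to\tau_0$ for every fixed $T$, and uniformly over $T\ge1$.*

Part 2 agrees with the observation of Dabah and Tirer that LAC is insensitive to TS.

### 4.2 Class-conditional coverage

Take Gaussian classes with $C$ even. Half are *hard*, with offset $a_1$, and half are *easy*, with offset $a_2>a_1$. Let $m_1(T)$ and $m_2(T)$ be the miscoverage of randomized APS within a class of each type. Since $m_1+m_2=2\alpha$, every class has coverage gap $|m_1-\alpha|$.

**Theorem 4.3.**

1. *Hard classes are undercovered at calibration, and easy classes at the peak: $\lim m_1(1)>\alpha$ and $\lim m_2(T_c)>\alpha$.*
2. *For large $C$, some $T_b\in(1,T_c)$ gives coverage exactly $1-\alpha$ in every class.*
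3. *Any such $T_b$ satisfies $T_b-1=O(1/\sigma)$ and $\ell(T_b)=O(\sigma)$.*

The coverage gap is therefore non-monotonic in $T$, as in the experiments of Dabah and Tirer. In this model its minimum lies only a fraction $O(\sigma^{-1/2})$ of the way from calibration to the size peak.

## 5. Guidelines for Practitioners

Within our model, the results support three recommendations.

- For small randomized APS sets, choose a temperature below $T^*$. Alternatively, use the exclusive score, both to compute the threshold and to form the sets. Adding the top label to empty sets afterwards leaves the threshold unchanged, so it does not remove the peak.
- For class-conditional coverage, use a fine grid just above $T^*$.
- Monitor the frequency of empty sets. A value near $\alpha$ means that almost no error budget is left for hard inputs.

## 6. Conclusion

For calibrated classifiers with many classes and conditionally independent logits, the calibration temperature is a critical point of APS. We determined the size exponent on both sides of it, the shape of the peak next to it, and the shift of errors from hard inputs to easy ones.

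These results are asymptotic, and convergence is slow. For $C=1000$, accuracy $0.8$ and $\alpha=0.1$, the height in (5) still exceeds $\log C$, so it is not a numerical prediction for ImageNet. We have not run experiments. Correlated logits and regularized APS (Angelopoulos et al., 2021) remain to be treated.

## A. Proofs

The temperature may depend on $C$. Write $\beta=1/T$, $\varepsilon=1-\beta$ and $q=q_T$. We assume that $\beta$ is bounded, except in Lemmas A.4 and A.9. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(C^{-2})$.

### A.1 Sums of weights

There is an $h=o(\sigma)$, with $h\ge\log\sigma+\log\log C$, that has the following property. For every fixed $K$ and all large $C$, each interval of length $h$ in $[-K\sigma,K\sigma]$ contains $V$ with probability at least $1/\sigma$. Indeed, for fixed $m$, Assumption A gives this for intervals of length $\sigma/m$ in $[-m\sigma,m\sigma]$, and we let $m\to\infty$ slowly.

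Set $r=\sqrt{h\sigma}$. Then $h=o(r)$, $r=o(\sigma)$ and $\mathbb P(|V|\le 2r)\to0$. For an interval $J$, define

$$\Sigma(J)=\sum_{j:\,z_j\in J}e^{\beta z_j},\qquad M(J)=\mathbb E\big[e^{-\varepsilon V};V\in J\big],\qquad W=M\big((-\infty,-r]\big).$$

We write $\Sigma^1$ for the sum with $\beta=1$. By (3), $M(J)=\sum_j\int_Je^{\beta z}\,Q_j(dz)$, and for every real $t$,

$$\mathbb E\,\#\{j\ne Y:z_j\ge-t\}\le e^t.\tag{6}$$

The choice of $h$ gives

$$M([-t-h,-t])=e^{\varepsilon t+o(\sigma)}\quad\text{for }t=O(\sigma).\tag{7}$$

In particular, $W\ge e^{-o(\sigma)}$.

**Lemma A.1.** *Let $J$ have right endpoint $-t$, and put $k=e^{\beta t}M(J)$. If $k/\log C\to\infty$, then $\Sigma(J)=(1+o(1))M(J)$ w.o.p., with or without the term $j=Y$. The hypothesis holds if $r\le t=O(\sigma)$ and $J$ has length at least $h$.*

*Proof.* Generate the wrong logits from independent $\tilde z_j\sim Q_j$, $j\in[C]$, drawn independently of $(Y,V)$. The variables $e^{\beta(\tilde z_j+t)}\mathbf 1\{\tilde z_j\in J\}$ lie in $[0,1]$, and their means sum to $k$. By Chernoff's bound, their sum is within $3\sqrt{k\log C}$ of $k$, except with probability at most $2C^{-3}$. Deleting or replacing coordinate $Y$ changes the sum by at most one.

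For the last claim, restrict to $V\in[-t-h,-t]$ to get $k\ge e^{t-|\varepsilon|h}/\sigma\ge e^{r/2}\gg\log C$. ∎

**Lemma A.2.** *With probability tending to one, no wrong logit exceeds $r$. Moreover,*

$$D:=\sum_{j\ne Y,\ z_j>-r}e^{\beta z_j}=o_P\big(e^{|\varepsilon|r}\big),\qquad Z':=\sum_{j\ne Y}e^{\beta z_j}=We^{o_P(\sigma)}.$$

*If $T\ge1$, then $Z'=(1+o_P(1))W$. The top-1 accuracy tends to $1-F(0)$.*

*Proof.* The first claim is (6) with $t=-r$. The terms of $D$ with $z_j\le r$ have total mean at most $e^{|\varepsilon|r}\mathbb P(|V|\le r)$, which gives the bound on $D$.

By Lemma A.1, $Z'=(1+o_P(1))W+D$. Now use $W\ge e^{-o(\sigma)}$ in general, and $W\ge e^{\varepsilon r}\mathbb P(V\le-r)$ when $\varepsilon\ge0$. Finally, Lemma A.1 places a wrong logit in $[-r-h,-r]$ w.o.p. So the largest wrong logit is $o_P(\sigma)$, which gives the accuracy. ∎

**Lemma A.3.** *Let Assumption B hold, $\varepsilon\sqrt\sigma\to\gamma\in\mathbb R$, and $0\le\theta_1<\theta_2\le\infty$. For $J=\{z\le-r:\theta_1\le-z/\sigma^{3/2}\le\theta_2\}$,*

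$$\sigma^{-1}\log M(J)\to\sup_{\theta_1\le x\le\theta_2}\big(\gamma x-x^2/2\big).$$

*Proof.* Let $\Xi=(-V)_+/\sigma^{3/2}$. For every real $\lambda$,

$$\sigma^{-1}\log\mathbb Ee^{\lambda\sigma\Xi}\to\lambda_+^2/2.$$

For $\lambda>0$ this follows from Assumption B. For $\lambda\le0$ the expectation lies between $\mathbb P(V\ge0)$ and $1$.

The Gärtner–Ellis theorem states that if such a limit is finite and differentiable on $\mathbb R$, the large deviation principle holds with its Legendre transform as rate (Dembo and Zeitouni, 1998, Theorem 2.3.6). Hence $\sigma^{-1}\log\mathbb P(x\le\Xi\le x')\to-x^2/2$ for $0\le x<x'$.

On $\{V\in J\}$ we have $e^{-\varepsilon V}=e^{(\gamma+o(1))\sigma\Xi}$. Splitting any bounded range of $\Xi$ into short intervals gives the claimed supremum over that range. The range $\Xi>K$ contributes at most $e^{-K\sigma}\mathbb Ee^{(|\gamma|+2)\sigma\Xi}$, which is negligible for large $K$. ∎

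### A.2 From weights to thresholds and sizes

Let $\Pi(t)=\sum_{j:\,z_j\ge-t}\pi_{T,j}$. For all three versions of APS,

$$z_j\ge-t\ \Rightarrow\ S_j\le\Pi(t),\qquad z_j<-t\ \Rightarrow\ S_j\ge\Pi(t).\tag{8}$$

**Lemma A.4.** *Let $L=\sigma$, or let $L=\sigma^{3/2}$ under Assumption B. Fix $\theta>0$.*

*(a) If $\Pi(\theta L)>q$ w.o.p., then $\ell(T)\le\theta L+O(1)$.*

*(b) If $\liminf\mathbb P(\Pi(\theta L)\le q)>0$, then $\ell(T)\ge(\theta-o(1))L$.*

*Proof.* In (a), equations (8) and (6) give $\mathbb E|\mathcal C_T|\le1+e^{\theta L}+O(C^{-1})$.

For (b), take $0<\theta'<\theta$ and $J=[-\theta L,-\theta'L]$. Assumption A, or Lemma A.3 with $\varepsilon=0$, gives $\mathbb P(V\in J)=e^{-o(L)}$. So Lemma A.1 applies to $\Sigma^1(J)$. The number of logits in $J$ is thus at least $e^{\theta'L}\Sigma^1(J)=e^{\theta'L-o(L)}$ w.o.p. By (8), all these labels are in $\mathcal C_T$ with probability bounded away from zero. Let $\theta'\uparrow\theta$. ∎

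We measure scores through the increasing map $\Gamma(x)=\sigma^{-1}\log\frac{Wx}{1-x}$, and put

$$G(t)=\Gamma(\Pi(t))=\frac1\sigma\log\frac{W\,\Sigma([-t,\infty))}{\Sigma((-\infty,-t))}.$$

Consider two regimes.

- **(I)** $\varepsilon\to\varepsilon_0$. Set $L=\sigma$ and $g(\theta)=|\varepsilon_0|\theta$.
- **(II)** Assumption B holds and $\varepsilon\sqrt\sigma\to\gamma\in\mathbb R$. Set $L=\sigma^{3/2}$ and $g(\theta)=\int_0^\theta|x-\gamma|\,dx$.

**Lemma A.5.** *In either regime, for fixed $\theta>0$, we have $G(\theta L)\ge g(\theta)-o(1)$ w.o.p., and $G(\theta L)\le g(\theta)+o_P(1)$ on $\{V\le-r\}$.*

*Proof.* Let $M_1=M([-\theta L,-r])$ and $M_2=M((-\infty,-\theta L))$, so that $W=M_1+M_2$. Lemma A.1 applies to both intervals. For the second interval in regime (II), this is because Lemma A.3 gives $k=e^{\beta\theta L+O(\sigma)}$.

On $\{V\le-r\}$, the remaining part of $\Sigma([-\theta L,\infty))$ is $D$. By Lemma A.2 and (7), $D\le M_1e^{o_P(\sigma)}$. It therefore suffices to prove that $\sigma^{-1}\log(WM_1/M_2)\to g(\theta)$.

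In regime (I), use (7) and the monotonicity of $e^{-\varepsilon z}$. If $\varepsilon\ge0$, then $M_1=e^{\varepsilon\theta\sigma+o(\sigma)}$ and $M_2\ge M_1\mathbb P(V<-\theta\sigma)$, so $1\le W/M_2=O(1)$. If $\varepsilon<0$, then $M_1$ and $W$ are $e^{o(\sigma)}$, while $M_2=e^{\varepsilon\theta\sigma+o(\sigma)}$.

In regime (II), Lemma A.3 gives the limit $\gamma\theta-\theta^2/2$ for $\theta\le\gamma$, and $\gamma_+^2-\gamma\theta+\theta^2/2$ for $\theta\ge\gamma_+$. In both cases this is $g(\theta)$. ∎

**Lemma A.6.** *Suppose that $\varepsilon\to\varepsilon_0$ and $\sigma^{-1}\log W\to w\in[0,\infty]$. Let $\bar w$ equal $w$, $\infty$ or $0$ for randomized, inclusive or exclusive APS, respectively. Define*

$$\psi(x)=\begin{cases}|\varepsilon_0|\,|x|,&x\le0,\\ \min\{(1-\varepsilon_0)x,\ \bar w\},&x\ge0.\end{cases}$$

*Then $\Gamma(S_Y)_+=\psi(u)+o_P(1)$. Moreover, $\Gamma(q)_+\to\kappa$, where $\kappa$ is the $(1-\alpha)$-quantile of $\psi$ under $F$.*

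*Proof.* For $0<\theta<\theta'$, on the event $\{-\theta'\le u<-\theta\}$, equation (8) gives $G(\theta\sigma)\le\Gamma(S_Y)\le G(\theta'\sigma)$. Apply regime (I) of Lemma A.5 on a fine finite grid. Since $u$ is tight and $F$ is continuous at zero, this proves the first claim on $\{u<0\}$.

On $\{V>r\}$, the true label ranks first outside an event of probability $o(1)$. In that case

$$\Gamma(S_Y)=\frac1\sigma\log\frac{WUe^{\beta V}}{Z'+(1-U)e^{\beta V}}.$$

By Lemma A.2, this is $\min\{\beta u,\sigma^{-1}\log W\}+o_P(1)$ for uniform $U$, and $\beta u+o_P(1)$ for $U=1$. It is $-\infty$ for $U=0$. The first claim follows.

Since $\psi$ is continuous and $F$ has full support, the support of the limiting law is an interval, possibly a point. Its quantile function is therefore continuous, and the quantiles converge. Finally, $\Gamma(q)_+$ is the $(1-\alpha)$-quantile of $\Gamma(S_Y)_+$. ∎

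For bounded $\beta$, the hypotheses of Lemma A.6 can always be arranged by passing to a subsequence.

**Corollary A.7.** *Under those hypotheses, $\ell(T)/L\to g^{-1}(\kappa)$ in regime (II), and in regime (I) when $\varepsilon_0\ne0$. If $\varepsilon_0=0$ and $\kappa>0$, then $\ell(T)/\sigma\to\infty$.*

*Proof.* If $g(\theta)>\kappa$, then $G(\theta L)>\Gamma(q)$ w.o.p., and Lemma A.4(a) applies. If $g(\theta)<\kappa$, then $\kappa>0$ and so $\Gamma(q)\to\kappa$. Hence $G(\theta L)<\Gamma(q)$ with probability at least $F(0)-o(1)$, and Lemma A.4(b) applies. Since $\ell\ge0$, this also covers $\kappa=0$. ∎

We need a finer estimate for $T\ge1$ and a crude one for small $T$.

**Lemma A.8.** *Let $T\ge1$, fix $\theta>0$, and put $p_C(\theta)=M([-\theta\sigma,-r])/W$. Then $\Pi(\theta\sigma)\ge(1-o(1))p_C(\theta)$ w.o.p., and $\Pi(\theta\sigma)=(1+o_P(1))p_C(\theta)$ on $\{V\le-r\}$.*

*For each $\theta'>\theta$ there is a $c\in(0,1)$ such that $x_C=(1+c)p_C(\theta)$ satisfies:*

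*(a) $\Pi(\theta'\sigma)>x_C$ w.o.p.;*

*(b) $\mathbb P(-\theta\le u\le0,\ S_Y>x_C)\to0$.*

*Proof.* The first two claims follow from Lemmas A.1 and A.2, because $D=o_P(e^{\varepsilon r})$ and $M([-\theta\sigma,-r])\ge e^{\varepsilon r}\mathbb P(-\theta\sigma\le V\le-r)$.

Since $e^{-\varepsilon z}$ is nonincreasing, $p_C(\theta')/p_C(\theta)\ge1+\mathbb P(-\theta'\le u<-\theta)$. Take $c=(F(-\theta)-F(-\theta'))/2$. Then (a) follows from the first claim, and (b) from the second claim and (8). ∎

**Lemma A.9.** *For any sequence $T\le1/2$, we have $\ell(T)=O(\sigma)$.*

*Proof.* We use Lemmas A.1 and A.2 only at temperature one. Choose $K>0$ with $F(K)-F(-K)>1-\alpha$. On $\{|u|\le K\}$, outside probability $o(1)$, some logit lies in $[-(K+1)\sigma,-K\sigma)$, and

$$\Sigma(\mathbb R)\le\big(\Sigma^1(\mathbb R)\big)^\beta\le e^{\beta(K+1)\sigma}.$$

On that event $1-S_Y\ge e^{-2\beta(K+1)\sigma}$. Hence $1-q\ge e^{-2\beta(K+1)\sigma}$ for large $C$.

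On the other hand, w.o.p. $\Sigma^1((-\infty,-r])\le2$ and some logit exceeds $-\sigma$. As $\beta\ge2$, the choice $t=(4K+8)\sigma$ gives

$$1-\Pi(t)\le2e^{-(\beta-1)t+\beta\sigma}\le2e^{-\beta(2K+3)\sigma}<1-q.$$

Apply Lemma A.4(a). ∎

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** Fix $T\ne1$ and use Corollary A.7 in regime (I). If $T>1$, then (7) with $t=K\sigma$, for arbitrarily large $K$, gives $w=\infty$. If $T<1$, then $e^{-o(\sigma)}\le W\le1$, so $w=0$.

When $\bar w=\infty$, we have $\psi(x)\le|\varepsilon|\tau$ exactly when $-\tau\le x\le|T-1|\tau$. Hence $\kappa=|\varepsilon|\tau(T)$. When $\bar w=0$, we have $\kappa=|\varepsilon|\tau_0$. This gives the four entries with $T\ne1$.

At $T=1$, inclusive APS has $\kappa=v>0$, so $\ell(1)/\sigma\to\infty$. For randomized APS, calibration makes $S_Y$ uniform on $[0,1]$ given $\mathbf z$, so $q=1-\alpha$. In Lemma A.8,

$$p_C(\theta)\to1-F(-\theta)/F(0).$$

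This limit is strictly increasing in $\theta$ and equals $1-\alpha$ at $\tau_1$. Lemma A.4 gives $\ell(1)/\sigma\to\tau_1$.

By (4), $\tau(T)>v/(T-1)$ for $T>1$, so $\sup_T\ell(T)/\sigma\to\infty$. If $T_c\not\to1$, then along a subsequence either $T_c\le1/2$ or $1-1/T_c\to\varepsilon_0\ne0$. Lemma A.9 or Corollary A.7 then gives $\ell(T_c)=O(\sigma)$ along a further subsequence, a contradiction. ∎

**Proof of Theorem 3.2.** Both profiles are continuous and vanish at $\pm\infty$. By a subsequence argument, it suffices to show that $\ell(T)/\sigma^{3/2}\to H(\gamma)$ whenever $(T-1)\sqrt\sigma\to\gamma\in[-\infty,\infty]$. Put $L=\sigma^{3/2}$.

*Finite $\gamma$.* This is regime (II), and $w=\gamma_+^2/2$ by Lemma A.3. Thus $\kappa=v$ for inclusive APS, and $\kappa=\min\{v,\gamma_+^2/2\}$ for randomized APS. We have

$$2g(\theta)=\gamma|\gamma|+(\theta-\gamma)|\theta-\gamma|.$$

Solving $g(\theta)=\kappa$ gives $\theta=H(\gamma)$ for both versions, and Corollary A.7 applies.

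*Infinite $\gamma$.* If $T\le1/2$ or $\varepsilon\to\varepsilon_0\ne0$, then $\ell(T)=O(\sigma)$ as above. The remaining case is $\varepsilon\to0$ with $|\varepsilon|\sqrt\sigma\to\infty$. Here Lemma A.6 gives $\Gamma(q)\le v+o(1)$.

Fix $\theta>0$ and let $M_1=M([-\theta L,-r])$. By Lemma A.1, $\Sigma([-\theta L,\infty))\ge M_1/2$ w.o.p.

- If $\varepsilon>0$, then $\Sigma((-\infty,-\theta L))\le2W$ w.o.p. Also $M_1\ge e^{\varepsilon\theta L/2}\,\mathbb P(\theta L/2\le-V\le\theta L)=e^{\varepsilon\theta L/2-O(\sigma)}$, by Lemma A.3 at temperature one.
- If $\varepsilon<0$, then $WM_1\ge e^{-o(\sigma)}$. Also $\Sigma((-\infty,-\theta L))\le e^{\varepsilon\theta L}\Sigma^1((-\infty,-r])\le2e^{\varepsilon\theta L}$ w.o.p.

In both cases, $G(\theta L)\ge|\varepsilon|\sqrt\sigma\,\theta/2-O(1)$ w.o.p., and this bound tends to infinity. Lemma A.4(a) gives $\ell(T)\le\theta L+O(1)$ for every $\theta>0$, as required.

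Finally, $H_{\rm rand}$ has its unique maximum $\sqrt{2v}$ at $\gamma=\sqrt{2v}$, and $H_{\rm inc}$ has its unique maximum $2\sqrt v$ at $\gamma=\sqrt v$. Uniform convergence gives the claims about $T_c$. ∎

### A.4 Proofs for Section 4

The randomized score has no atoms, so its miscoverage is exactly $\alpha$.

**Proof of Theorem 4.1.** At $T=1$ we have $q=1-\alpha$. On $\{u<0\}$, Lemma A.8, equation (8) and a finite grid give $S_Y=1-F(u)/F(0)+o_P(1)$. On $\{V>r\}$ we have $S_Y=U+o_P(1)$, since $Z'=O_P(1)$. This proves part 1.

Part 2 follows from Lemma A.6, because $\kappa>0$ and $\{\psi=\kappa\}$ consists of two points.

At $T_c$, Theorem 3.2 gives $\gamma=\sqrt{2v}$. Hence $\psi(x)=\min\{x_+,v\}$ and $\kappa=v$. By Lemma A.6, $\mathbb P(Y\notin\mathcal C_T,\ u\le v-\eta)\to0$ for every $\eta>0$. The miscoverage is $\alpha$ and $\mathbb P(u>v)\to\alpha$, so the miss event and $\{u>v\}$ agree asymptotically. On $\{u>v\}$ the true label ranks first outside probability $o(1)$, and then a miss means that the set is empty. Conversely, an empty set is always a miss. ∎

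**Proof of Proposition 4.2.** *Part 1.* There is nothing to prove if $\tau_0=0$. Otherwise take $0<\theta<\tau_0$, so that $F(-\theta)>\alpha$. The event $E=\{\Sigma^1(\mathbb R)\ge F(0)/2\}$ holds w.o.p. By calibration,

$$F(-\theta)-\alpha-o(1)\le\mathbb P(Y\in\mathcal C,\ u<-\theta,\ E)=\mathbb E\Big[\mathbf 1_E\sum_{j\in\mathcal C,\ z_j<-\theta\sigma}\pi_{1,j}\Big]\le\frac{2e^{-\theta\sigma}}{F(0)}\,\mathbb E|\mathcal C|.$$

Let $\theta\uparrow\tau_0$.

Parts 2 and 3 now need only upper bounds. Fix $\tau_0<\theta<\theta'$, so that $F(-\theta)<\alpha$.

*Part 2.* By Lemma A.2,

$$W\pi_{T,Y}\ge\tfrac12\min\{W,\ We^{\beta V}/Z'\}\ge e^{\beta\min\{V,0\}-o_P(\sigma)}.$$

Thus $W\pi_{T,Y}\ge e^{-\beta\theta\sigma}$ with probability greater than $1-\alpha$ for large $C$. Every label in the LAC set therefore has $W\pi_{T,j}\ge e^{-\beta\theta\sigma}$. Since $\Sigma(\mathbb R)\ge W/2$ w.o.p., all such labels have $z_j\ge-\theta'\sigma$ w.o.p. Now use (6).

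*Part 3.* For fixed $T<1$, use Corollary A.7 with $\bar w=0$. For any sequence $T\ge1$, take $x_C$ from Lemma A.8. On $\{u>0\}$ we have $S_Y=0$ outside probability $o(1)$. With Lemma A.8(b), this gives

$$\mathbb P(S_Y\le x_C)\ge1-F(-\theta)-o(1)>1-\alpha.$$

Hence $q\le x_C$, and Lemmas A.8(a) and A.4(a) give $\ell(T)\le\theta'\sigma+O(1)$. ∎

**Proof of Theorem 4.3.** Given type $i$, the variable $u$ is Gaussian and converges in total variation to $\mathcal N(a_i,1)$.

*Part 1.* Put $\rho_i=\Phi(-\tau_1-a_i)/\Phi(-a_i)$. Theorem 4.1 gives

$$m_i(1)\to\Phi(-\tau_1-a_i)+\alpha\Phi(a_i)=\alpha+\Phi(-a_i)(\rho_i-\alpha).$$

Strict log-concavity of $\Phi$ gives $\rho_1>\rho_2$. The two deviations from $\alpha$ sum to zero, so $\rho_1>\alpha>\rho_2$. At the peak, $m_i(T_c)\to\Phi(a_i-v)$. These two limits average to $\alpha$, and the second is larger.

*Part 2.* By part 1 and the intermediate value theorem, it suffices to show that $m_1$ is continuous in $T$ for fixed $C$. Let $K_T$ be the distribution function of $S_Y$, which is continuous. The miss event is almost surely $\{K_T(S_Y)>1-\alpha\}$.

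The score is pointwise continuous in $T$. By Pólya's theorem, $K_T$ is then continuous in $T$ in the supremum norm, so $K_T(S_Y)$ is pointwise continuous in $T$. At each $T$ it equals $1-\alpha$ with probability zero. Dominated convergence gives the continuity of $m_1$.

*Part 3.* Take $T=T_b$, so that $0<\varepsilon\to0$. When the true label ranks first, its miss probability given $(\mathbf z,Y)$ is $(1-q-qZ'e^{-\beta V})_+$. Since $Z'=(1+o_P(1))W$, the miss probability on $\{u>0\}$ is $f_C(u)+o_P(1)$, where

$$f_C(x)=\mathbf 1\{x>0\}\big(1-q-qWe^{-\beta\sigma x}\big)_+ .$$

Each $f_C$ is nondecreasing with values in $[0,1]$.

If the claim fails, pass to a subsequence on which $\ell(T_b)/\sigma\to\infty$ or $\varepsilon\sigma\to\infty$. Let $x_C(\theta)$ be given by Lemma A.8 with $\theta'=\theta+1$.

Suppose first that for some $\theta$ we have $q\le x_C(\theta)$ along a further subsequence. Then $\ell(T_b)=O(\sigma)$ by Lemmas A.8(a) and A.4(a), so $\varepsilon\sigma\to\infty$. Also,

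$$qW\le2e^{\varepsilon\theta\sigma}=e^{o(\sigma)},\qquad W\ge e^{2\varepsilon\theta\sigma}\,\mathbb P(u<-2\theta).$$

Hence $q\to0$, and $f_C\to1$ uniformly on $[\eta,\infty)$ for every $\eta>0$. The miscoverage is then at least $1-F(0)-o(1)>\alpha$, a contradiction.

Otherwise, for every $\theta$ we eventually have $q>x_C(\theta)$. Lemma A.8(b) then gives $\mathbb P(Y\notin\mathcal C_T,\ u\le0)\to0$. By Helly's theorem, a subsequence of $f_C$ converges pointwise to a nondecreasing $f$ that vanishes on $(-\infty,0]$. For a standard normal $N$, exact coverage of both types gives

$$\mathbb Ef(N+a_1)=\mathbb Ef(N+a_2)=\alpha.$$

Monotonicity forces $f(x+a_1)=f(x+a_2)$ for almost every $x$. Thus $f=0$ almost everywhere, contradicting $\alpha>0$. ∎

### A.5 Verification of the examples

In both examples, $z_j$ is the log-likelihood ratio of the features of class $j$ minus $\log C$. This gives (2). Also $\log C\asymp\sigma^2$, so $\log\log C=o(\sigma)$.

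For a Gaussian class with offset $a$, we have $V\sim\mathcal N\big(a\sigma+a^2/2,\ (\sigma+a)^2\big)$. The limit law and Assumption B follow directly, and both pass to finite mixtures.

For naive Bayes, $V=\sum_{i\le d}\xi_i-\log C$, and the central limit theorem gives the limit law. Put $\zeta=\xi-\mathbb E\xi$. Since $\mathbb Ee^{-\xi}=1$, the variable $\zeta^2(1+e^{-\zeta/2})$ is integrable. It dominates $\delta^{-2}|e^{-\delta\zeta}-1+\delta\zeta|$ for $0<\delta\le1/2$. Hence

$$\log\mathbb Ee^{-\delta\zeta}\sim\tfrac12\delta^2\operatorname{Var}\xi\quad\text{as }\delta\downarrow0.$$

Take $\delta=\gamma/\sqrt\sigma$. Since $\mathbb EV=O(\sigma)$, we obtain $\log\mathbb Ee^{-\delta V}=(1+o(1))\gamma^2\sigma/2$, which is Assumption B. In both examples, $v>0$ holds exactly when the limiting accuracy exceeds $\alpha$. ∎
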